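# A Parity Proof of the Cut Pursuit Recovery Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Cut Pursuit algorithm of Stalley, Wang, Dasarathy, and Lipor traces a level set boundary on a square grid. Their main theorem states that it finds the entire cut set $C$ in at most $2|C|$ queries. The hypotheses are that deleting $C$ leaves two components and that the search starts from a cut edge, which must lie on the border of the domain if any cut edge does. We give a short, self-contained proof under the same hypotheses. The idea is to follow the algorithm until it first returns to a face of the grid and then make one parity count. We also show that the lemma behind the published bound on distance traveled is false. A separate, longer argument restores that bound, four times the boundary length, when the boundary is a single curve that is closed or ends on the border and is at least four cell widths long.**

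***Index Terms*—Boundary estimation, mobile sensing, grid graphs, sample complexity.**

## I. Introduction

A mobile sensor mapping the edge of a wildfire pays for each measurement and for each flight between measurements, so it should stay near the boundary once it has found it. Stalley *et al.* [1] achieve this with *Cut Pursuit* (CuP), which moves from one boundary-crossing edge of a grid to the next. Their main result [1, Theorem 2] is that, when both sides of the boundary are connected in the grid and the start is suitably placed, CuP finds all such edges with at most two queries per edge.

The difficulty is to show that this local rule misses nothing. The proof in [1] uses two topological claims: that no cell has four boundary-crossing sides, and that the continuous boundary meets the crossing edges in the order in which CuP finds them. The first is stated without proof. The second needs qualification, since a curve may cross a grid edge several times.

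In this work, we prove the theorem without either claim. The algorithm walks from face to face, so it must eventually repeat a face. The resulting loop crosses an even number of sides of every cell, and a parity count shows that it therefore crosses the whole cut. The proof uses no continuous boundary, Jordan curve theorem, or duality theorem.

We then turn to the companion bound on distance [1, Theorem 3], whose published proof rests on a false lemma. We prove it for boundaries consisting of one curve and show that it can fail for others. That part is a repair rather than a simplification, and the main theorem does not depend on it.

## II. Problem Formulation & Related Work

We rescale the setting of [1] so that cells have side $1$ instead of $1/w$. The domain is $[0,w]^2$, and we call its border the *frame*. The graph $G$ has the integer points of the domain as vertices and the unit segments between them as edges. Its *faces* are the closed unit *cells* and the exterior, so every edge borders two faces.

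Given a level set $B=\{f\ge\gamma\}$ with boundary $\partial B=\{f=\gamma\}$, label a vertex $g(v)=1$ if $v\in B$ and $g(v)=0$ otherwise. A query reveals one label. An edge is *cut* if its ends have different labels. We write $C$ for the set of cut edges and $\partial C$ for the set of their ends.

As in [1, Section III], the search begins at a known cut edge $e_1$, and either $B$ avoids the frame or $e_1$ lies on it. We use only the following consequence, which is in force throughout.

*Start condition:* If any cut edge lies on the frame, then $e_1$ does.

### A. Related Work

Following a contour from cell to cell is an old technique; see Dobkin *et al.* [2]. We know of no analysis of CuP later than [1]. The standard way to complete that analysis is planar duality, by which minimal cuts correspond to cycles of faces [3, Section 4.6]. Our step of extracting a loop and showing that it exhausts the cut comes from that theory. It appears, for example, in Kozma [4], where it rests on Jordan's theorem.

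The closest earlier result is a lemma of Timár [5, Lemma 1], which builds on Babson and Benjamini [6] and replaces topology by parity. Our Lemma 1 is a grid case of it. Timár's argument takes as input that the cells generate the cycle space. We instead count crossings along columns, a classical device also used by Nguyen and Cook [7]. The lemma is therefore not new. Our simplification is to apply it directly to the first loop made by the algorithm, so that nothing about the structure of $C$ has to be established beforehand.

Gerard *et al.* [8] show that a curve of length $L$ crosses at most $4+3L/\sqrt2$ cells, with diagonal steps extremal. Our Lemma 2 is an estimate of the same kind that counts edges as well. None of these results is assumed below.

## III. Algorithm Description & Analysis

We first restate the algorithm of [1].

**Algorithm 1: Cut Pursuit.** The current edge is initially $e_1$. Its two labels are known, and the sensor is at one of its ends.

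1. Delete the current edge from the graph.
2. If no path joins its ends, stop.
3. Otherwise, read labels along a shortest such path until a cut edge of the path is identified. Make it the current edge and return to step 1.

To read an unknown label, the sensor flies straight to the vertex and queries it. Reading a known label needs neither flight nor query.

Call one execution of step 3 a *round*. Suppose the current edge is $uv$ and the path is $u,x,y,v$, going around a cell. CuP reads $x$. If $g(x)\ne g(u)$, the new edge is $ux$ and we call the round *short*. Otherwise the round is *long*: CuP also reads $y$, and the new edge is whichever of $xy$ and $yv$ is cut. Either way it finds a new cut side of the cell with at most two queries.

CuP reads the closest vertex first, so $u$ is the end nearer to the sensor. This choice matters only for the distance bound.

### A. Theoretical Results

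*Assumption 1:* The graph $G\setminus C$ has exactly two components.

***Theorem 1*** ([1, Theorem 2]): Under Assumption 1 and the start condition, CuP finds every edge of $C$, and hence $\partial C$, and then stops. It makes at most $2|C|$ queries, counting the two at the ends of $e_1$.

*Proof:* A path that replaces a deleted grid edge has at least three edges, with equality exactly when it goes around a cell bordering that edge. Let $F_1$ be the cell that CuP goes around after deleting $e_1$, and let $F_0$ be the other face of $e_1$.

Suppose CuP has deleted $e_1,\dots,e_k$, where $e_i$ borders $F_{i-1}$ and $F_i$, and the faces $F_0,\dots,F_k$ are distinct. Then $F_k$ is a cell. Otherwise $e_k$ would lie on the frame, and the start condition would make $F_0$ the exterior too. The only deleted side of $F_k$ is $e_k$, while for $k>1$ the way around $F_{k-1}$ is blocked at $e_{k-1}$. So CuP goes around $F_k$ and, with at most two queries, finds a new cut side $e_{k+1}$. Let $F_{k+1}$ be the face beyond it.

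This continues until the first repetition $F_n=F_j$, with $j<n$. Every cell then has zero or two sides in $S=\{e_{j+1},\dots,e_n\}$, so $S=C$ by Lemma 1 below. Hence $j=0$ and $n=|C|$. Deleting $e_n$ separates its ends, and CuP stops after at most $2+2(n-1)=2|C|$ queries. ■

***Lemma 1:*** Under Assumption 1, if a nonempty set $S\subseteq C$ contains an even number of sides of every cell, then $S=C$.

*Proof:* Walk from $(0,0)$ along the bottom row and then straight up to a vertex $v$. Let $h(v)$ be the parity of the number of edges of $S$ used. We claim that $h$ changes across an edge exactly when that edge is in $S$.

For vertical edges and bottom edges this holds by definition. Around a cell, $h$ changes an even number of times and $S$ contains an even number of sides, so the claim for three sides implies it for the fourth. Working upward gives it for every edge.

Since $S\subseteq C$, the function $h$ is constant on each of the two components of $G\setminus C$. Every cut edge joins these components, so $h$ changes across all cut edges or across none. As $S$ is nonempty, $S=C$. ■

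This completes the proof of the main theorem. It also shows that there are exactly $|C|-1$ rounds, with round $i$ crossing $F_i$ from $e_i$ to $e_{i+1}$. That no cell has four cut sides, the starting point in [1], now follows as a consequence.

Next we consider the distance $D$ flown during Algorithm 1. Charging $2$ to every round cannot give the constant claimed in [1], as Section IV shows, so we must credit the flights saved at known vertices.

Extend the grid to the whole plane, and call its cells and edges *items*. A point *sees* the cells that contain it and all their sides. It thus sees $5$, $9$, or $16$ items according as it has zero, one, or two integer coordinates. Along a curve, an item *appears* at a time when it is seen but was not seen just before.

***Theorem 2:*** Suppose Assumption 1 and the start condition hold, $f$ is continuous, and $\partial B$ is a single curve of finite length $L\ge4$ that is closed or has both ends on the frame. Then $D\le4L$.

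*Proof:* Let $\Phi$ be the distance from the sensor to the nearer end of the current edge. Define the *cost* of a round as the distance flown plus the change in $\Phi$. Since $\Phi$ starts at $0$, the total cost is at least $D$.

By the triangle inequality, a round costs at most the length of any route from $u$, through the newly queried vertices in order, to an end of the new edge. This gives the following bounds.

| Round | Cost at most |
|---|---|
| short, with no query | $0$ |
| short, or long with no query | $1$ |
| long, with one query, made at an end of the new edge | $\sqrt2$ |
| any round | $2$ |

If $|C|\le9$, then $D\le16\le4L$. Assume from now on that $|C|\ge10$.

*Charging costs to items.* Let a short round *claim* its cell and its new edge. Let a long round claim its cell and those of $ux,xy,yv$ not claimed earlier. The new edge is never claimed earlier, because it borders no previously crossed cell. Both ends of a claimed edge have known labels.

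If a long round claims only three items, then at most one of $x,y$ is queried, and that vertex lies on the new edge. If it claims only two, neither is queried. By the table, every round therefore costs at most half the number of items it claims. With $M$ items claimed in all,

$$D\le M/2. \tag{1}$$

By continuity, $\partial B$ meets every cut edge. So does the curve $\Gamma$ obtained from $\partial B$ in Lemma 2 below, along which there are $A\le8L$ appearances. Thus $\Gamma$ sees every claimed item. It also sees two unclaimed ones: the edge $e_1$, and the cell of the extended grid across $e_1$ from $F_1$.

*Closed curves.* An item that is seen but never appears is seen throughout. It cannot be a cell, since $\Gamma$ meets at least $|C|\ge10$ cells and a subset of one cell meets at most nine. If it is an edge, then $\Gamma$ lies in the domino formed by the two cells bordering it. The intersection of three distinct dominoes lies within one cell, because a grid segment of length two lies in only two dominoes. So there are at most two such edges. Hence $M+2\le A+2$, and (1) gives $D\le4L$.

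*Curves ending on the frame.* The first point of $\Gamma$ sees at most nine items contained in the domain. The last point sees at least seven items not contained in it. None of these seven is seen throughout, since $\Gamma$ would then lie in a frame segment of length at most two and meet at most four cells of the domain. So all seven appear. Counting the seen items contained in the domain gives

$$M+1\le9+(A-7).$$

If $A\le8L-1$, then (1) finishes the proof.

*The remaining case.* Otherwise, by Lemma 2, $L\ge3\sqrt2$ and every cut edge contains one of four vertices $p_0,\dots,p_3$, with $p_0,p_3$ on the frame. No vertex has all its edges cut, since Assumption 1 would then force $|C|\le4$. Hence $|C|\le2+3+3+2$, and equality holds. There are thus nine rounds, and $p_1,p_2$ have three cut edges each, with none in common. One cut edge at $p_0$ lies on the frame, so $F_0$ is the exterior.

Let $p$ be $p_1$ or $p_2$, and let $pq$ be its uncut edge. The four cells around $p$ are crossed in consecutive rounds $i,\dots,i+3$. If round $i$ is short, it reads $p$. Then either it makes no query, or the sensor reaches $p$ and round $i+1$ is also short. In both cases $D\le16\le4L$.

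If round $i$ is long, then $q$ is known afterward. Round $i+3$ can then query only the corner opposite $p$, which lies on its new edge, so it costs at most $\sqrt2$. If this happens for both $p_1$ and $p_2$, the two rounds start from different edges and so are distinct. Then

$$D\le14+2\sqrt2<12\sqrt2\le4L.\qquad ■$$

***Lemma 2:*** Given a curve in the domain of finite length $L\ge4$, closed or with both ends on the frame, there is a curve $\Gamma$ of the same kind that meets every edge the given curve meets and has $A\le8L$ appearances. In the second case $A\le8L-1$, unless $L\ge3\sqrt2$ and every edge met by $\Gamma$ contains one of four vertices $p_0,\dots,p_3$, with $p_0,p_3$ on the frame.

*Proof:* Treat each coordinate separately, and consider the maximal time intervals on which it is not an integer. Call such an interval a *move* if the coordinate takes two different integer values at its ends. There are finitely many moves. On every other such interval, replace the coordinate by the integer it takes at an end, or by its floor if it is never an integer.

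Call the resulting curve $\Gamma$. Integer values are unchanged, and every other value stays in its closed unit interval. So $\Gamma$ is of the same kind and meets every edge that the given curve meets.

Call a maximal time interval during which some coordinate is in a move a *piece*. Outside the pieces, $\Gamma$ rests at vertices. Suppose a piece has $a$ horizontal and $b$ vertical moves. The original coordinates have variation at least $a$ and $b$ there, so that part of the given curve has length at least $\sqrt{a^2+b^2}$.

Items appear only when a move ends. Inside a piece, this brings $9-5=4$ items. At the end of a piece, it brings $16-9=7$ if one move ends and $16-5=11$ if two do. The piece therefore contributes at most $4(a+b)+3$ appearances. Consider the slack

$$8\sqrt{a^2+b^2}-4(a+b)-3.$$

Up to symmetry, it equals $1$ at $(1,0)$, $5$ at $(2,0)$, and $8\sqrt2-11>1/4$ at $(1,1)$. For $a+b\ge3$ it is at least $3(4\sqrt2-4)-3>1$. Summing over the pieces gives $A\le8L$.

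If $A>8L-1$, then there are at most three pieces, all with $a=b=1$. There are exactly three, since $A>31$, and so $L\ge3\sqrt2$. When $\Gamma$ ends on the frame, these pieces run through vertices $p_0,p_1,p_2,p_3$ with $p_0,p_3$ on the frame. Each piece stays in one cell, joins two opposite corners, and visits no other vertex. Every edge it meets therefore contains one of those two corners. ■

## IV. Examples

We give three examples concerning the distance bound. Each satisfies Assumption 1. In our units, [1, Lemma 1] asserts that $|C|\le2L$ whenever $L\ge4$.

First, take $w=4$ and $B=\{(s,t):|s-2|+|t-2|\le1.01\}$. This set contains five vertices forming a plus sign, so $|C|=12$. Its boundary has length $L=4.04\sqrt2$, and $2L<11.5$. The assertion is therefore false.

Second, fix an integer $1\le m\le w-2$. Let $B$ be the region below the sawtooth that has height $m+1+\varepsilon$ at even integers and $m-\varepsilon$ at odd integers. Then $|C|=3w+1$, while $L\to\sqrt2\,w$ as $\varepsilon\to0$. So no additive constant repairs the assertion, and charging $2$ per round gives only about $3\sqrt2\,L$.

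Third, let $w>16$, and form $B$ by removing from the domain an open disc of radius $4/(\pi w)$ around each bottom vertex. The circular arcs making up $\partial B$ have total length $L=4$. Started at the leftmost cut edge, CuP must reach the rightmost one, so $D\ge w>4L$. The single-curve hypothesis of Theorem 2, which is not stated in [1, Theorem 3], thus cannot simply be dropped.

## V. Conclusion

The recovery theorem for CuP follows, under its original hypotheses, from the first repeated face and one parity count. The bound of four times the boundary length on distance traveled also holds for a single boundary curve of length at least four cell widths, closed or ending on the frame, although the lemma originally used for it does not. We have not determined the best constant in that bound.
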